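# Tracking Errors with Finite-Dimensional Memory: A Converse to the Homogeneous Construction in Low Dimensions, and Its Failure in Dimension Six

Claude

*Autonomous unpublished manuscript*

**Abstract.** Welde and Kumar reduced tracking to regulation for fully-actuated mechanical systems on homogeneous Riemannian manifolds, and asked which manifolds allow such a reduction. We study the converse on closed manifolds. We consider tracking errors that depend continuously on the reference through finitely many real memory variables and that are initially homotopy equivalences of the state space. A simply connected 5-manifold has such an error if and only if it is homogeneous. A simply connected 4-manifold that has one is homeomorphic to a homogeneous space. In dimension at most three, for any fundamental group, a configuration error given by diffeomorphisms with bounded memory exists exactly on the homogeneous manifolds. The bound five is sharp: the $\mathbb S^2$-bundle $\mathbb P(\mathbb C\oplus\mathcal O(k))$ over $\mathbb{CP}^2$ has a tracking error with finite-dimensional memory if and only if $12$ divides $k$. This gives almost global tracking with autonomous error dynamics on infinitely many non-homogeneous manifolds. We also prove obstructions in every dimension and apply the results to five-bar linkages.

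## I. Introduction

A tracking controller is much easier to certify when the moving target can be made to stand still. On $\mathbb R^n$ one subtracts the reference from the state, and on a Lie group one divides by it [3]. Full actuation then lets us impose an autonomous, dissipative equation on the error, and a theorem of Koditschek [2] gives convergence from almost every initial state.

Welde and Kumar [1], adapting an error of Hampsey, van Goor and Mahony [4], extended this reduction to homogeneous Riemannian manifolds. Their error uses *memory*. The controller integrates a lift of the reference in a Lie group, and because of holonomy the lift depends on the history of the reference. Nayak and Banavar [5] treat general compact manifolds, provided that a suitable error map can be found. Zhao et al. [6] develop a general theory of relative state maps and characterize the canonical ones on homogeneous spaces.

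To our knowledge, no earlier work shows that symmetry is *needed*. One half of the question raised in [1] therefore remains:

> *If a controller with finitely many internal variables reduces tracking to regulation, must the configuration manifold be homogeneous?*

In this work, we consider closed manifolds and memory that depends continuously on the reference (Definition 1). We assume no group structure and no particular controller. For simply connected manifolds, the answer is yes through dimension five, up to homeomorphism in dimension four. For bounded configuration errors, it is yes for every fundamental group through dimension three (Theorem 1). In dimension six the answer is no, and within one family of manifolds the existence of a reduction is decided by a congruence modulo 12 (Theorem 2).

The main observation is that a tracking error makes a certain map, defined on the space of all loops in the manifold, factor through the controller's memory. We combine this with work of Gottlieb [7], Weingram [8], and Félix, Halperin, Lemaire and Thomas [9]. One consequence is that loop space homology grows polynomially. This still leaves three non-homogeneous homotopy types in dimensions four and five, which we exclude by a finer obstruction at the prime 2.

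## II. Mathematical Background

Throughout, $Q$ is a closed, connected, smooth $n$-manifold with Riemannian metric $\kappa$ and origin $o$. The zero vector at $o$ is $0_o$, and $\mathrm{pr}:TQ\to Q$ is the projection. For a map $E$ of two arguments, $E_\mu=E(\mu,\cdot)$. We call $Q$ *homogeneous* if some Riemannian metric on $Q$, not necessarily $\kappa$, has a transitive isometry group.

### A. Fully-Actuated Mechanical Systems

We consider the system
$$\nabla_{\dot q}\dot q=\kappa^\sharp(f_q),\tag{1}$$
with input $f_q\in T_q^*Q$. Fix a *navigation function* $P$, that is, a Morse function on $Q$ whose only local minimizer is $o$. By [2], as used in [1], the equilibrium $0_o$ of
$$\nabla_{\dot e}\dot e=-\operatorname{grad}P(e)-\dot e\tag{2}$$
is locally exponentially stable, and its basin is open, dense and of full measure.

### B. The Evaluation Fibration and Its Holonomy

Let $Y$ be a connected manifold or finite complex with base point $o$, and let $\Omega Y$ be its space of based loops. Let $\mathcal A(Y)$ be the monoid of homotopy equivalences $Y\to Y$. We write $\mathcal G$ for either $\mathcal A(Y)$ or, when $Y=Q$, the group $\mathrm{Diff}(Q)$. Evaluation at $o$ is a fibration $\mathcal G\to Y$, whose fiber $\mathcal G_o$ consists of the maps fixing $o$.

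On $Q$, local sections come from the following standard fact. For small $\delta>0$ there is a smooth family of diffeomorphisms $\tau(x,y)$, defined for $\operatorname{dist}(x,y)<2\delta$, with
$$\tau(x,y)(x)=y,\qquad \tau(x,x)=\mathrm{id}.\tag{3}$$

Choose paths $\Lambda(\gamma,s)\in\mathcal G$, continuous in $\gamma\in\Omega Y$ and $s\in[0,1]$, with $\Lambda(\gamma,0)=\mathrm{id}$ and $\Lambda(\gamma,s)(o)=\gamma(s)$. The *holonomy*
$$\partial:\Omega Y\to\mathcal G_o,\qquad \gamma\mapsto\Lambda(\gamma,1)$$
is independent of this choice up to homotopy. It induces the connecting homomorphism $\pi_{i+1}(Y)\to\pi_i(\mathcal G_o)$, whose kernel is the image of $\pi_{i+1}(\mathcal G)$. For $\mathcal G=\mathcal A(Y)$, the members of this kernel are the *Gottlieb elements* [7].

Write $\gamma\cdot\lambda$ for $\gamma$ followed by $\lambda$. As maps of the pair $(\gamma,\lambda)$,
$$\partial(\gamma\cdot\lambda)\simeq\partial(\lambda)\circ\partial(\gamma),\qquad \lambda\cdot\gamma\simeq\gamma\cdot\big(\partial(\gamma)\circ\lambda\big).\tag{4}$$
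The first homotopy comes from concatenating lifts. The second comes from the square $(s,t)\mapsto\Lambda(\gamma,s)(\lambda(t))$, and it shows that Gottlieb elements of $\pi_1(Y)$ are central.

### C. Results from Topology

Below, $\mathbb F$ denotes $\mathbb Q$ or a prime field $\mathbb F_p$. A simply connected finite complex $Y$ is *elliptic* if $H_*(\Omega Y;\mathbb F)$ grows at most polynomially for every $\mathbb F$. It is *rationally hyperbolic* if $\pi_*(Y)\otimes\mathbb Q$ is infinite-dimensional. We use the following results.

**(F1)** If $Y$ is a simply connected finite complex and $H=H_*(\Omega Y;\mathbb F)$, then $\mathrm{Ext}^i_H(\mathbb F,H)\ne0$ for some $i$ [9].

**(F2)** Let $Y$ be a simply connected finite complex. If $Y$ is rationally hyperbolic, then it is not elliptic, and some element of an odd-degree homotopy group has no positive multiple that is a Gottlieb element. Otherwise, $2b_2(Y)$ is at most the top degree of its rational homology [10, Secs. 28, 32, 33].

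**(F3)** A simply connected four-dimensional Poincaré complex is determined up to homotopy by its intersection form. A closed, simply connected, smooth 4-manifold is determined by that form up to homeomorphism [11].

**(F4)** A closed, simply connected, elliptic smooth 5-manifold is diffeomorphic to $\mathbb S^5$, $\mathbb S^2\times\mathbb S^3$, $SU(3)/SO(3)$, or the nontrivial $\mathbb S^3$-bundle over $\mathbb S^2$ [12, Sec. 3].

**(F5)** By geometrization, a closed 3-manifold with virtually abelian fundamental group is spherical, flat, or one of $\mathbb S^2\times\mathbb S^1$, $\mathbb{RP}^2\times\mathbb S^1$, $(\mathbb S^2\times\mathbb S^1)/\{\pm1\}$ and $\mathbb{RP}^3\#\mathbb{RP}^3$ [13]. For a spherical 3-manifold other than $\mathbb S^3$ and $\mathbb{RP}^3$, the inclusion of the isometry group in the diffeomorphism group is a homotopy equivalence [14].

**(F6)** A fiberwise map between $\mathbb S^3$-bundles over a finite complex, of degree $\pm1$ on each fiber, is a fiber homotopy equivalence [15]. Stiefel–Whitney classes are invariant under such equivalences, by Thom's formula.

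## III. Tracking Errors with Finite-Dimensional Memory

### A. Error Generators

Let $\mathcal R$ be the set of smooth references $q_d:\mathbb R\to Q$ that equal $o$ for $t\le0$ and whose velocity and covariant acceleration have norm at most $1$. We give $\mathcal R$ the topology of $C^\infty$ convergence on compact intervals.

**Definition 1.** An *error generator* consists of a finite-dimensional smooth manifold $M$ and continuous maps
$$m:\mathcal R\times[0,\infty)\to M,\qquad E:M\times TQ\to TQ,$$
such that:

1. the initial memory $m(q_d,0)=m_0$ does not depend on $q_d$;
2. $E_{m_0}$ is a homotopy equivalence;
3. $E\big(m(q_d,t),\dot q_d(t)\big)=0_o$ for all $q_d$ and $t$.

A *configuration error generator* has the same kind of memory, together with a smooth map $E:M\times Q\to Q$ such that each $E_\mu$ is a diffeomorphism and $E(m(q_d,t),q_d(t))=o$. A generator of either kind is *bounded* if $m$ takes values in a compact subset of $M$.

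**Remark 1** (Generality). Definition 1 asks for little, so that the necessity results apply widely. Condition 2 holds if the error is an invertible change of state, or merely if it equals the state while the reference initially rests at $o$. The memory may solve any smooth differential equation driven by the reference whose solutions exist for all time. It may also contain a clock and finitely many current derivatives of $q_d$. No condition is imposed on references that start elsewhere, so the discontinuous initialization discussed in [1] is allowed.

Every configuration error generator gives an error generator, by sending $v$ to the zero vector at $E(\mu,\mathrm{pr}\,v)$.

Our existence results produce much more than Definition 1 requires. They all use the next proposition, whose proof is the argument of [1] with the group structure removed.

**Proposition 1.** *Let $M$ be a closed manifold and $\Psi:M\times Q\to Q$ a smooth map. Suppose each $\Psi_\mu$ is a diffeomorphism and $\pi=\Psi(\cdot,o)$ is a submersion. Then $E_\mu=\Psi_\mu^{-1}$ defines a bounded configuration error generator. Moreover, for every smooth reference with bounded velocity, a smooth feedback for (1) gives the error the dynamics (2). At any initial time, the states for which $\operatorname{dist}_{TQ}(\dot q,\dot q_d)\to0$ include an open dense set of full measure.*

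*Proof.* The map $\pi$ is onto, since its image is open and closed. Choose a horizontal distribution for $\pi$, and let $m(t)$ be a horizontal lift of $q_d$. For $q_d\in\mathcal R$, start the lift at a fixed $m_0\in\pi^{-1}(o)$. Lifts exist for all time by compactness and depend continuously on $q_d$. This gives the generator.

Put $e=E(m,q)$. In coordinates, $\ddot q$ enters $\ddot e$ only through $\mathrm dE_m$. Hence
$$\nabla_{\dot e}\dot e=\mathrm dE_m(\nabla_{\dot q}\dot q)+b(t,\dot q)$$
for a smooth $b$ determined by $m,\dot m,\ddot m$. The feedback
$$f_q=-\kappa^\flat\circ(\mathrm dE_m)^{-1}\big(\operatorname{grad}P(e)+\dot e+b(t,\dot q)\big)$$
therefore yields (2).

We have $\dot q=\mathrm d\Psi(\dot m,\dot e)$ and $\dot q_d=\mathrm d\Psi(\dot m,0_o)$, and $\dot m$ stays in a compact subset of $TM$. Thus $\dot e\to0_o$ implies $\operatorname{dist}_{TQ}(\dot q,\dot q_d)\to0$. Finally, $\dot q\mapsto\dot e$ is a diffeomorphism of $TQ$ at each time, so it preserves open dense sets of full measure. ∎

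**Example 1** (A Homogeneous Manifold). Take $M$ to be a transitive isometry group and $\Psi$ its action. This recovers the error of [1].

### B. Memory Compresses the Holonomy

We call a map *compressible* if it factors, up to homotopy, through a finite-dimensional CW complex.

**Proposition 2.** *If $Q$ has an error generator with memory $M$, then $\partial:\Omega Q\to\mathcal A_o(Q)$ factors up to homotopy through a complex $K$ with $\dim K\le\dim M$. If the generator is bounded, $K$ can be taken finite. For a configuration error generator, the same holds for $\partial:\Omega Q\to\mathrm{Diff}_o(Q)$.*

*Proof.* Replace $\Omega Q$ by the homotopy equivalent space of smooth curves $\gamma:\mathbb R\to Q$ that equal $o$ outside $[0,1]$. Put
$$T_\gamma=1+\max|\dot\gamma|+\max|\nabla_{\dot\gamma}\dot\gamma|,\qquad q_\gamma(t)=\gamma(t/T_\gamma).$$
Then $q_\gamma\in\mathcal R$ depends continuously on $\gamma$. Let $\mu(\gamma,s)=m(q_\gamma,sT_\gamma)$. We may assume that $M$ is connected.

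We first define maps $f(\gamma,s):Q\to Q$ that send $\gamma(s)$ to $o$. For a configuration error, let $f(\gamma,s)=E_{\mu(\gamma,s)}$. In the general case, a partition of unity gives vector fields $X_v$, depending continuously on $v\in TQ$ and linearly on each tangent space, with $X_v(\mathrm{pr}\,v)=v$. Let
$$f(\gamma,s)=\mathrm{pr}\circ E_{\mu(\gamma,s)}\circ X_{\dot q_\gamma(sT_\gamma)}.$$

The reference velocity vanishes at $s=0$ and $s=1$. At these two values, $f(\gamma,s)=\psi(\mu(\gamma,s))$, where $\psi(\mu)$ is $E_\mu$ in the first case and $\mathrm{pr}\circ E_\mu$ restricted to the zero section in the second. Put $f_0=\psi(m_0)\in\mathcal G_o$. Every $\psi(\mu)$ and every $f(\gamma,s)$ lies in $\mathcal G$. In the general case this holds because each is homotopic to $f_0$.

The path $s\mapsto f(\gamma,s)\circ\Lambda(\gamma,s)$ lies in $\mathcal G_o$. It joins $f_0$ to $f(\gamma,1)\circ\partial(\gamma)$, continuously in $\gamma$. Let $\bar\gamma$ be the reversed loop and $f_0^{-1}$ a homotopy inverse in $\mathcal G_o$. By (4), as maps of $\gamma$ into $\mathcal G_o$,
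$$\partial(\bar\gamma)\simeq f_0^{-1}\circ\psi\big(\mu(\gamma,1)\big).\tag{5}$$

Let $U\subseteq M$ be the open set on which $\operatorname{dist}(\psi(\mu)(o),o)<\delta$. By (3), the right side of (5) is the composite of $\gamma\mapsto\mu(\gamma,1)\in U$ with
$$U\to\mathcal G_o,\qquad \mu\mapsto f_0^{-1}\circ\tau\big(\psi(\mu)(o),o\big)\circ\psi(\mu).$$
Reversal of loops is a homeomorphism, so we may take $K$ to be a triangulation of $U$.

If the generator is bounded, the points $\mu(\gamma,1)$ lie in a compact subset of the closed set $\{\mu:\psi(\mu)(o)=o\}\subseteq U$. They then lie in a finite subcomplex. ∎

**Lemma 1.** *If $\partial:\Omega Y\to\mathcal G_o$ is compressible and $\pi_2(\mathcal G_o)$ is finitely generated, then $\pi_3(\mathcal G)\to\pi_3(Y)$ is onto.*

*Proof.* Otherwise some $\alpha:\mathbb S^3\to Y$ has nonzero image $\partial_*\alpha\in\pi_2(\mathcal G_o)$. Choose a homomorphism $\phi:\pi_2(\mathcal G_o)\to\mathbb Z/p^s$, with $p$ prime, that is nonzero on this image.

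The map $\partial\circ\Omega\alpha$ factors up to homotopy through a finite-dimensional complex $K$. Since $\Omega\mathbb S^3$ is simply connected, we may replace $K$ by the universal cover of a component. Then $\phi$ defines a class in $\mathrm{Hom}(\pi_2K,\mathbb Z/p^s)=H^2(K;\mathbb Z/p^s)$ whose pullback to $\Omega\mathbb S^3$ is nonzero. This contradicts Weingram's theorem (Lemma 3 in the Appendix). ∎

### C. Obstructions in Every Dimension

**Proposition 3.** *Suppose $Q$ has an error generator, and either the generator is bounded or $Q$ is simply connected. Then:*

1. *the center of $\pi_1(Q)$ has finite index, and a finite cover of $Q$ is homotopy equivalent to $\mathbb T^\ell\times Y$, where $\mathbb T^\ell$ is a torus and $Y$ is a simply connected finite Poincaré complex of dimension $n-\ell$;*
2. *every element of $\pi_3(Y)$ is a Gottlieb element;*
3. *$Y$ is elliptic.*

*Proof.* *Part 1.* This is trivial if $Q$ is simply connected, so assume the generator is bounded. By Proposition 2, $\pi_1(Q)\to\pi_0(\mathcal A_o(Q))$ has finite image. The Gottlieb elements therefore form a central subgroup of finite index. It contains an orientation-preserving subgroup $\mathbb Z^\ell$ of finite index. Let $Q'$ be the corresponding cover.

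We split off a torus as in [7]. Each basis element of $\mathbb Z^\ell$ is the trace of a loop in $\mathcal A(Q)$. This loop lifts to a path in $\mathcal A(Q')$ from the identity to a deck transformation fixing the base point, and hence to a loop. Composing these loops gives a map $\mathbb T^\ell\times Q'\to Q'$.

Precompose this map with the universal covering $\tilde Q\to Q'$. The result $\mathbb T^\ell\times\tilde Q\to Q'$ is an isomorphism on all homotopy groups, so it is a homotopy equivalence. By the Künneth formula, $\tilde Q$ has finitely generated homology and satisfies Poincaré duality in dimension $n-\ell$. Thus $\tilde Q\simeq Y$ for a complex $Y$ as claimed.

The holonomy of $Y$ is again compressible. Indeed, pointed maps of $Q$ lift uniquely and continuously to pointed maps of $\tilde Q$, and lifting $\Lambda$ shows that the holonomy of $\tilde Q$ factors through that of $Q$. Conjugation by a pointed homotopy equivalence $\tilde Q\simeq Y$ gives a map of evaluation fibrations, which transfers the factorization to $Y$.

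*Part 2.* The homotopy groups of $Y$ are finitely generated. By induction over the cells of $Y$, so is $\pi_2(\mathcal A_o(Y))$. Now apply Lemma 1.

*Part 3.* Let $H=H_*(\Omega Y;\mathbb F)$, a connected cocommutative Hopf algebra of finite type. By the first relation in (4), $\partial_*$ is a Hopf algebra map to the homology of the identity component of $\mathcal A_o(Y)$, taken with the opposite product. Compressibility makes its image $I$ finite-dimensional. By [16], the Hopf kernel
$$Z=\{z\in H:(1\otimes\partial_*)\Delta z=z\otimes1\}$$
is a Hopf subalgebra, and $H$ is a free $Z$-module of rank $\dim I$.

Write $\Delta z=\sum z'\otimes z''$. The second relation in (4) gives
$$(-1)^{|z||h|}\,hz=\sum z'\,\big(\partial_*(z'')\ast h\big),$$
where $\ast$ is induced by the action of $\mathcal A_o(Y)$ on $\Omega Y$. For $z\in Z$, the right side is $zh$. Hence $Z$ is central in the graded sense.

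By (F1) and Lemma 4 in the Appendix, $Z$ is finitely generated. A finitely generated graded commutative algebra grows at most polynomially, and so does its finite module $H$. ∎

## IV. The Necessity of Homogeneity

We can now state the main result.

**Theorem 1.** *Let $Q$ be a closed, connected, smooth $n$-manifold.*

*(a) If $n\le3$, then $Q$ has a bounded configuration error generator if and only if it is homogeneous.*

*(b) If $n=4$, $Q$ is simply connected, and $Q$ has an error generator, then $Q$ is homeomorphic to one of the homogeneous spaces $\mathbb S^4$, $\mathbb{CP}^2$ and $\mathbb S^2\times\mathbb S^2$.*

*(c) If $n=5$ and $Q$ is simply connected, then $Q$ has an error generator if and only if it is homogeneous. In that case it is diffeomorphic to $\mathbb S^5$, $\mathbb S^2\times\mathbb S^3$ or $SU(3)/SO(3)$.*

*(d) If $n\le5$ and $Q$ has a bounded error generator, then a finite cover of $Q$ is homotopy equivalent to a closed homogeneous manifold.*

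Parts (b) and (c) do not assume that the memory is bounded. The next lemma removes the elliptic manifolds that are not homogeneous. We identify a character of a torus with the first Chern class of the associated line bundle.

**Lemma 2.** *Let a torus $\mathbb T$ act smoothly on a closed connected manifold $N$, and on $\mathbb S^3\subset\mathbb C^2$ through characters $\chi_1,\chi_2$. Suppose the diagonal action on $X=N\times\mathbb S^3$ is free, and put $Y=X/\mathbb T$. If every element of $\pi_3(Y)$ is a Gottlieb element, then the bundle $X\times_{\mathbb T}\mathbb S^3\to Y$ is fiber homotopy trivial. In particular, $\chi_1+\chi_2=0$ in $H^2(Y;\mathbb Z/2)$.*

*Proof.* Let $\alpha\in\pi_3(Y)$ be the image of the factor $\mathbb S^3$ of $X$. By hypothesis, there is a map $A:\mathbb S^3\times Y\to Y$ that is the identity on $\{*\}\times Y$ and represents $\alpha$ on $\mathbb S^3\times\{o\}$.

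Principal torus bundles are classified by degree-two cohomology, and restriction to $\{*\}\times Y$ is an isomorphism in that degree. Hence $A^*X\cong\mathbb S^3\times X$. It follows that $A$ is covered by an equivariant map $\tilde A:\mathbb S^3\times X\to X$, where $\mathbb T$ acts trivially on the first factor.

Let $F:\mathbb S^3\times X\to\mathbb S^3$ be the second component of $\tilde A$. The map $\pi_3(X)\to\pi_3(Y)$ is an isomorphism, so $F(\cdot,x)$ has degree one for $x$ over $o$. By connectedness, it has degree one for all $x$. Therefore
$$\mathbb S^3\times Y\to X\times_{\mathbb T}\mathbb S^3,\qquad (a,[x])\mapsto[x,F(a,x)]$$
is a well-defined fiberwise map of degree one. Both claims follow from (F6), since the target has $w_2=\chi_1+\chi_2$. ∎

*Proof of Theorem 1.* Homogeneous manifolds have bounded generators of both kinds, by Example 1 and Remark 1. For necessity, let $Y$ be the complex given by Proposition 3.

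*Parts (b), (c) and (d).* If $\dim Y\le3$, then $Y$ is homotopy equivalent to a point, $\mathbb S^2$ or $\mathbb S^3$.

If $\dim Y=4$, then $b_2(Y)\le2$ by (F2). By (F3) and the classification of unimodular forms of rank at most two, $Y$ is homotopy equivalent to $\mathbb S^4$, $\mathbb{CP}^2$, $\mathbb S^2\times\mathbb S^2$, $\mathbb{CP}^2\#\overline{\mathbb{CP}}{}^2$ or $\mathbb{CP}^2\#\mathbb{CP}^2$.

If $\dim Y=5$, then $Y$ is homotopy equivalent to the closed manifold $\tilde Q$, to which (F4) applies.

Three homotopy types must be excluded. Each is a quotient of $\mathbb S^3\times\mathbb S^3$ by a torus acting with the following characters, where $x,y$ (or $x$ alone) form a basis of the character lattice.

| Homotopy type | First sphere | Second sphere |
|---|---|---|
| $\mathbb{CP}^2\#\overline{\mathbb{CP}}{}^2$ | $x,\ x$ | $y,\ x+y$ |
| $\mathbb{CP}^2\#\mathbb{CP}^2$ | $x,\ x+2y$ | $y,\ x+y$ |
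| nontrivial $\mathbb S^3$-bundle over $\mathbb S^2$ | $x,\ x$ | $0,\ x$ |

In the first two rows, any character of the first sphere forms a basis with any character of the second, so the action is free. The cohomology of the quotient is $\mathbb Z[x,y]$ modulo the products of the two pairs. With respect to the generator $xy$, the intersection forms are
$$\begin{pmatrix}0&1\\1&-1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}-2&1\\1&-1\end{pmatrix}.$$
The first is odd and indefinite and the second is definite, so (F3) identifies the quotients. The third quotient is the sphere bundle of $\mathbb C\oplus\mathcal O(1)$ over $\mathbb{CP}^1$, which is nontrivial because $w_2\ne0$.

Since $\mathbb S^3\times\mathbb S^3$ is 2-connected, the second integral cohomology of each quotient is the character lattice. In every row, the characters of the second sphere sum to $x\ne0$ modulo 2. Lemma 2 and Proposition 3 therefore exclude all three. This proves (c) and (d), and (b) follows from (F3).

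*Part (a).* The case $n=1$ is trivial. By Proposition 3, the center of $\pi_1(Q)$ has finite index. By (F5) and the classification of surfaces, $Q$ is flat, spherical, or one of the four further manifolds listed in (F5).

If $Q$ is flat, then $\pi_1(Q)$ is torsion-free. Its commutator subgroup is finite by Schur's theorem, and hence trivial. Thus $Q$ is a torus.

Of the four further manifolds, $\mathbb{RP}^3\#\mathbb{RP}^3$ has infinite fundamental group with trivial center, so it is excluded. The other three are homogeneous under $SO(3)\times\mathbb S^1$. The spherical manifolds $\mathbb S^2$, $\mathbb{RP}^2$, $\mathbb S^3$ and $\mathbb{RP}^3$ are also homogeneous.

It remains to treat the other quotients $Q=\mathbb S^3/\Gamma$, where $\Gamma\subset SO(4)$. By (F5), $\mathrm{Diff}(Q)\simeq\mathrm{Isom}(Q)$. The homotopy sequence of the evaluation fibration then shows that $\pi_2(\mathrm{Diff}_o(Q))$ is finitely generated. By Proposition 2 and Lemma 1, $\pi_3(\mathrm{Isom}(Q))$ maps onto $\pi_3(Q)=\mathbb Z$. The Lie algebra of $\mathrm{Isom}(Q)$ is therefore nonabelian.

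This Lie algebra is the $\Gamma$-fixed part of $\mathfrak{so}(4)=\mathfrak{su}(2)\oplus\mathfrak{su}(2)$. The group $\Gamma$ acts on each summand by rotations, so the fixed part of each has dimension $0$, $1$ or $3$. One whole summand must then be fixed. The corresponding subgroup of $SO(4)$ consists of all left, or all right, multiplications by unit quaternions. It commutes with $\Gamma$ and acts transitively on $Q$ by isometries. ∎

## V. Non-Homogeneous Manifolds with Tracking Errors

For $r\ge1$ and $k\in\mathbb Z$, let $V_k=\mathbb C\oplus\mathcal O(k)$ over $\mathbb{CP}^r$. Its projectivization $Q_{r,k}=\mathbb P(V_k)$ is an $\mathbb S^2$-bundle, and a simply connected closed manifold of dimension $2r+2$.

**Theorem 2.** *The following are equivalent:*

*(i) $Q_{r,k}$ has an error generator;*

*(ii) the sphere bundle $S(V_k)\to\mathbb{CP}^r$ is fiber homotopy trivial;*

*(iii) Proposition 1 applies to $Q_{r,k}$ with $M=SU(r+1)\times SU(2)$.*

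*For $r=2$, these conditions hold if and only if $12\mid k$. For each $r\ge2$, they hold for infinitely many pairwise non-homotopy-equivalent manifolds $Q_{r,k}$, none of which is homotopy equivalent to a closed homogeneous manifold.*

*Proof.* Clearly (iii) implies (i).

*Step 1: (i) implies (ii).* We have $Q_{r,k}=(\mathbb S^{2r+1}\times\mathbb S^3)/\mathbb T^2$ for the free action
$$(u,w)\cdot(z,a,b)=(uz,\ wa,\ wu^kb).$$
By Proposition 3 and Lemma 2, the associated $\mathbb S^3$-bundle is fiber homotopy trivial. Its restriction to the section $\{b=0\}\cong\mathbb{CP}^r$ is $S(V_k)$.

*Step 2: (ii) implies (iii).* Let $SU(V_k)$ be the bundle of special unitary groups of the fibers of $V_k$. The map $g\mapsto g(1,0)$ identifies it with $S(V_k)$. Let $z_0\in\mathbb{CP}^r$ lie under $o$, and identify the fiber of $V_k$ there with $\mathbb C^2$.

By (ii), there is a map
$$\sigma:SU(2)\times\mathbb{CP}^r\to SU(V_k)$$
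over $\mathbb{CP}^r$ such that $\sigma(\cdot,z_0)$ has degree $\pm1$. After precomposing with inversion if necessary, the degree is one, so $\sigma(\cdot,z_0)$ is homotopic to the identity. By fiberwise homotopy extension and smooth approximation, we may assume that $\sigma$ is smooth and $\sigma(h,z_0)=h$.

The group $SU(r+1)$ acts on $V_k$, covering its action on $\mathbb{CP}^r$. For a nonzero vector $v$ in the fiber over $z$, define
$$\Psi\big((g,h),[v]\big)=\big[g\cdot\sigma(h,z)v\big].$$
Each $\Psi_{(g,h)}$ is a diffeomorphism, and $\pi(g,h)=g\cdot(h\cdot o)$. Varying $h$ gives all directions along the fiber, and varying $g$ gives all directions in the base. Hence $\pi$ is a submersion.

*Step 3: values of $k$ that satisfy (ii).* Let $W_k\to\mathbb{CP}^r$ be the bundle whose fiber over $z$ consists of the pointed degree-one maps $\mathbb S^3\to S(V_k)_z$, with base point $(1,0)$. This fiber is connected and simple, and its $i$th homotopy group is the finite group $\pi_{i+3}(\mathbb S^3)$ for $i\ge1$. By (F6), a section of $W_k$ implies (ii).

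We use the standard device of killing torsion obstructions by self-maps. For $d\ge1$, the map $\varphi_d([z_0:\dots:z_r])=[z_0^d:\dots:z_r^d]$ preserves each skeleton $\mathbb{CP}^j$ and has degree $d^j$ on it. It also satisfies $\varphi_d^*W_k\cong W_{dk}$.

Given a section of $W_k$ over $\mathbb{CP}^{j-1}$, the obstruction to extending it over $\mathbb{CP}^j$ lies in $\pi_{2j+2}(\mathbb S^3)$. Pulling back by $\varphi_d$ multiplies the obstruction by $d^j$, so a suitable $d$ kills it. Starting from $k=1$ and inducting on $j$, we obtain $k_r\ge1$ such that $W_{k_r}$ has a section. Further pullbacks and complex conjugation give (ii) for every nonzero multiple of $k_r$, and $k=0$ is trivial.

For $r=2$, the obstruction groups are $\pi_4(\mathbb S^3)=\mathbb Z/2$ and $\pi_6(\mathbb S^3)=\mathbb Z/12$. We may take $d=2$ and then $d=6$, which gives $k_2=12$.

*Step 4: for $r=2$, (ii) implies $12\mid k$.* The group $\widetilde{KO}(\mathbb{CP}^2)\cong\mathbb Z$ is generated by the reduced real class of $\mathcal O(1)$ and is detected by the first Pontryagin class. A multiple of this generator is stably fiber homotopy trivial exactly when the multiplier is divisible by $24$ [17]. The class of $V_k$ is $k^2$ times the generator. Thus (ii) forces $24\mid k^2$, which is equivalent to $12\mid k$.

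*Step 5: non-homogeneity.* The cohomology ring of $Q_{r,k}$ is
$$\mathbb Z[x,y]/(y^{r+1},\ x^2+kxy).$$
For $r\ge2$, the kernel of $\mathrm{Sym}^2H^2\to H^4$ is generated by a binary quadratic form of discriminant $k^2$. Hence $|k|$ is a homotopy invariant.

The Euler characteristic of $Q_{r,k}$ is $2r+2>0$. In each dimension, there are only finitely many simply connected closed homogeneous manifolds of positive Euler characteristic, since they are quotients of compact semisimple groups of bounded dimension by connected subgroups of maximal rank [18]. So only finitely many of the $Q_{r,k}$ have the homotopy type of a homogeneous manifold. ∎

## VI. Applications

When no error generator exists, one may ask how much memory a finite mission requires. Let $D(T)$ be the least dimension of $M$ in Definition 1 when $m$ need only be defined for $0\le t\le T$.

**Proposition 4.** *If $Q$ is simply connected and rationally hyperbolic, there are $c,C>0$ such that $cT\le D(T)\le CT$ for all large $T$.*

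*Proof.* For the upper bound, store $N=\lceil T/\delta\rceil$ waypoints $x_i=q_d(it/N)$, and put $x_0=o$. Let $M\subseteq Q^N$ be the open set of chains whose steps are shorter than $2\delta$. Then $\tau(x_1,x_0)\circ\dots\circ\tau(x_N,x_{N-1})$ is a configuration error, so $D(T)\le nN$.

For the lower bound, (F2) gives $\alpha\in\pi_{2j+1}(Q)$, with $j\ge1$, such that $\partial_*\alpha$ has infinite order. Let $\xi\in H_{2j}(\mathcal A_o(Q);\mathbb Q)$ be the Hurewicz image of $\partial_*\alpha$. The rational homology of the identity component of $\mathcal A_o(Q)$ is the enveloping algebra of its rational homotopy Lie algebra [16]. Since $\xi$ has even degree, all its powers are nonzero.

Represent $\alpha$ by an $\mathbb S^{2j}$-family of smooth loops. Slow them down to references in $\mathcal R$ of a common duration $T_0$. Concatenating $N=\lfloor T/T_0\rfloor$ of them gives a family of references indexed by $(\mathbb S^{2j})^N$, each finishing by time $T$.

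By (4), the map $\gamma\mapsto\partial(\bar\gamma)$ sends the fundamental class of this family to $\pm\xi^N\ne0$. The proof of Proposition 2, applied to this family, factors that map through a complex of dimension at most $\dim M$. Hence $\dim M\ge2jN$. ∎

**Example 2** (The Spatial Five-Bar Linkage). Consider a free-floating closed chain of five rods joined by spherical joints, and disregard the spin of each rod about its own axis. For generic lengths, its shape space modulo rigid motions is a simply connected closed 4-manifold [19]. Three choices of lengths behave differently.

| Lengths | Shape space | Tracking error |
|---|---|---|
| $(1,1,3,3,3)$ | $\mathbb S^2\times\mathbb S^2$ | exists, with memory $SO(3)\times SO(3)$ |
| $(1,2,2,2,4)$ | $\mathbb{CP}^2\#\overline{\mathbb{CP}}{}^2$ | no error generator exists |
| $(1,1,1,1,1)$ | $\mathbb{CP}^2\#4\overline{\mathbb{CP}}{}^2$ | none exists, and $D(T)$ grows linearly |

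The last two rows follow from Theorem 1, (F2) and Proposition 4. The first two shape spaces are both elliptic and have the same rational homotopy type. They are separated by the obstruction of Lemma 2. For the equilateral linkage, storing waypoints of the whole reference is optimal up to a constant factor.

**Example 3** (Lens Spaces). The lens spaces $L(7,1)$ and $L(7,2)$ are homotopy equivalent. The first is homogeneous. The isometry group of the second has a torus as its identity component, so the proof of Theorem 1(a) shows that it has no configuration error generator, bounded or not. The existence of a configuration error is therefore not a homotopy invariant.

## VII. Discussion

Our obstructions concern the reduction of tracking to regulation. They do not say that almost global tracking by other means is impossible. They also use the continuity of the memory, so they do not apply to controllers whose internal state jumps. Errors that fail condition 2 of Definition 1, as those of [5] may, are not covered either.

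Boundedness cannot be removed from Theorem 1(a) or (d). On a surface of genus at least two, let the memory be the lift of the reference to the universal cover $\mathbb R^2$. The bundle $Q\times Q\to Q$, with its diagonal section, becomes trivial over this contractible space. A trivialization is a configuration error, but its memory is unbounded.

The classification is incomplete in three respects. In dimension four, we do not decide whether an exotic smooth structure can carry a configuration error generator. For non-simply-connected manifolds of dimensions four and five, our conclusion holds only up to finite covers and homotopy equivalence. In dimension six and above, we have the necessary conditions of Proposition 3 and an exact answer for one family. The congruence in Theorem 2 shows that a general answer must involve torsion in the homotopy groups of spheres.

## VIII. Conclusion

A tracking error with continuous finite-dimensional memory compresses the holonomy of the configuration manifold. For simply connected closed manifolds, this forces homogeneity through dimension five, up to homeomorphism in dimension four. In this range and in this sense, the class of manifolds treated in [1] cannot be enlarged. In dimension six it can, because a compact family of diffeomorphisms that is not a group can do the work of a transitive action.

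## Appendix

Both lemmas below are known. We prove them in the exact forms used above.

### A. Weingram's Theorem

**Lemma 3** ([8]). *Let $K$ be a CW complex of finite dimension $d$, and let $p$ be prime. Every map $\Omega\mathbb S^3\to K$ induces zero on $H^2(\,\cdot\,;\mathbb Z/p^s)$.*

*Proof.* The ring $H^*(\Omega\mathbb S^3;\mathbb Z)$ is a divided power algebra on a class $x$ of degree two. Suppose a class on $K$ pulls back to $ax$ modulo $p^s$, where $p^s\nmid a$. The map $g:\Omega\mathbb S^3\to K(\mathbb Z,2)$ classifying $ax$ sends a generator of $H_{2j}$ to
$$a^jj!\in H_{2j}(K(\mathbb Z,2))=\mathbb Z.$$

Consider the reduction fibration $\rho:K(\mathbb Z,2)\to K(\mathbb Z/p^s,2)$. Its fiber is $K(\mathbb Z,2)$, included by multiplication by $p^s$. The Serre filtration of $H_{2j}$ therefore starts with $F_0=p^{sj}\mathbb Z$. For $i\ge1$, the quotient $F_i/F_{i-1}$ is a subquotient of the finite group $H_i(K(\mathbb Z/p^s,2);\mathbb Z)$. Let $N$ be the product of the orders of these finite groups for $1\le i\le d$.

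The map $\rho g$ factors through $K$ up to homotopy, so it deforms into the $d$-skeleton. Lifting this deformation shows that $a^jj!\in F_d$. Hence $p^{sj}$ divides $Na^jj!$ for every $j$.

Let $v_p$ be the $p$-adic valuation. Since $v_p(a)\le s-1$, we obtain $j-v_p(j!)\le v_p(N)$. By Legendre's formula, the left side is at least the sum of the base-$p$ digits of $j$. This sum is unbounded, a contradiction. ∎

### B. Central Subalgebras of Finite Index

The following is a special case of the theory of depth developed in [9].

**Lemma 4.** *Let $H$ be a connected cocommutative Hopf algebra of finite type over $\mathbb F$, free of finite rank over a central Hopf subalgebra $Z$. If $\mathrm{Ext}_H(\mathbb F,H)\ne0$, then $Z$ is a finitely generated algebra.*

*Proof.* By Borel's structure theorem [16], the algebra $Z$ is a tensor product of nontrivial algebras $Z_i$, each with one generator $z_i$. Suppose there are infinitely many factors. Since $Z$ has finite type, the degrees of the $z_i$ are unbounded.

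Write $(\cdot)^\vee$ for the graded dual. We claim that $\mathrm{Tor}^Z(Z^\vee,\mathbb F)=0$. A cycle in the bar complex involves only finitely many homogeneous elements of $Z$ and $Z^\vee$. Choose $z_i$ whose degree exceeds the absolute values of all their degrees, and write $Z=Z'\otimes Z_i$.

Under the Künneth isomorphism, the class of the cycle is then $c\otimes[\varepsilon]$, where $\varepsilon\in Z_i^\vee$ is the augmentation. If $z_i^*$ is dual to $z_i$, then $\varepsilon=\pm z_i^*\cdot z_i$. Thus $[\varepsilon]=0$ in $Z_i^\vee\otimes_{Z_i}\mathbb F$, which proves the claim.

As a $Z$-module, $H^\vee$ is a finite sum of shifts of $Z^\vee$. Hence $\mathrm{Tor}^Z(H^\vee,\mathbb F)=0$. The Hochschild–Serre spectral sequence for $Z\subseteq H$ then gives $\mathrm{Tor}^H(H^\vee,\mathbb F)=0$. The graded dual of this space is $\mathrm{Ext}_H(\mathbb F,H)$, which contradicts the hypothesis. ∎
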